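# The Price of Not Knowing the Gap in On-Line Sampling for Association Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

On-line sampling algorithms for association rules stop early when the itemset frequencies are far from the support threshold $\sigma$, without being told how far they are. For a single itemset this ignorance costs almost nothing. We show that for the task of finding all frequent itemsets it costs a polynomial factor. Consider databases on $n$ items in which every frequency is at distance at least $\gamma$ from $\sigma$. Assume $\sigma\le 1/4$, $\gamma\le\sigma/2$, $n\ge\gamma^{-3}$ and constant confidence. For algorithms that are reliable on all databases, the optimal worst case number of transactions on these databases is

$$\Theta\left(\left(\frac1{\gamma^2}+\frac{\sigma^2\ln(1/\sigma)}{\gamma^3}\right)\ln n\right).$$

An algorithm that may rely on the gap $\gamma$ needs fewer. For fixed $\gamma/\sigma$, the optimum drops from $\Theta(\sigma^{-2}\ln n)$ to $\Theta(\sigma^{-1}\ln(1/\sigma)\ln n)$. For fixed $\sigma$ and small $\gamma$, it drops from $\Theta(\gamma^{-3}\ln n)$ to $O(\gamma^{-11/4}\ln n)$, and a construction from error-correcting codes shows that it remains $\Omega(\gamma^{-5/2}\ln n)$. All bounds count transactions, not running time.

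## 1 Introduction

The expensive step in association rule mining is to find the itemsets whose frequency reaches a given support $\sigma$. Random sampling reduces its cost, provided that one knows when the sample is large enough. Domingo, Gavaldà and Watanabe [6] proposed to decide this on-line. Their adaptive algorithm classifies a collection $C$ of itemsets with about $\ln|C|/\gamma^2$ transactions when all the frequencies are at distance $\gamma$ from the threshold. (Their name for this distance is $\gamma_0$.) They also use the multiplicative Chernoff bound, under which a single itemset near the threshold needs only about $\sigma/\gamma^2$ transactions. The attraction of the method is that $\gamma$ is not an input. For a single itemset, the unavoidable cost of this feature is only a factor $\ln\ln(1/\gamma)$ [7].

In the mining problem itself, $C$ consists of all $2^n$ itemsets, and the bound becomes $n/\gamma^2$. Later work replaced $n$ by the maximum transaction length [5], by a VC dimension [14], or by a Rademacher average computed during sampling [15]. Toivonen [17] and Riondato and Vandin [16] restricted attention to the minimal non-frequent itemsets. As for lower bounds, Pietracaprina et al. [13] showed that mining the top itemsets of a sample can require $\Omega(\ln n)$ transactions at constant accuracy. Liberty et al. [12] showed that a sample is an essentially optimal sketch of the frequencies of all $k$-itemsets in an arbitrary database. These results do not determine the cost as a function of the gap $\gamma$, nor whether it helps to know the gap.

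We answer the first question for on-line algorithms, and show that knowing the gap helps by a polynomial factor. Assume that $\sigma\le1/4$, $\gamma\le\sigma/2$ and $n\ge\gamma^{-3}$, fix the confidence at $3/4$, and put

$$W=\frac1{\gamma^2}+\frac{\sigma^2\ln(1/\sigma)}{\gamma^3}.$$

An algorithm that is reliable on every database needs $\Omega(W\ln n)$ transactions on some database with gap $\gamma$. One algorithm attains $O(W\ln n)$ for all $\gamma$ simultaneously. Thus $\ln|C|=n$ can be replaced by $\ln n$, but the exponent of $1/\gamma$ then rises to 3 for fixed $\sigma$. Moreover, a small support never brings the worst case cost below order $\ln n/\gamma^2$.

With the gap given in advance, $O(\sigma^2\ln(1/\sigma)\gamma^{-3}\ln n)$ transactions suffice, and this is optimal for fixed $\gamma/\sigma$. To see the difference, take $\sigma=0.1\%$ and $\gamma=0.05\%$, and drop the constants and the factor $\ln n$. The on-line cost is about 4,000,000, while the cost with a known gap is about 55,000.

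The case of fixed $\sigma$ and small $\gamma$ requires a different idea. We prove that the itemsets of any database fall into only $n^{O(\gamma^{-3/4})}$ classes under local changes that alter the frequency by at most $\gamma$. Such a change cannot cross the gap, so it is enough to test one itemset per class. This gives $O(\gamma^{-11/4}\ln n)$ transactions. We also construct databases that force $\Omega(\gamma^{-5/2}\ln n)$, so the exponent 2 is out of reach even with a known gap. We do not determine the exact exponent in this last case.

Several of our tools are borrowed. Under a gap, the minimal non-frequent itemsets are free sets in the sense of [4], and the maximal frequent ones are strongly closed in the sense of [3]. We count the latter by intersecting random transactions, as in dependent random choice [8]. Our stopping rule is an intersection-union test [2]. Describing a set by a few greedily chosen elements goes back to [11], and was applied to submodular functions and conjunctions in [10]. The second moment method of Section 4 is standard in detection problems [1].

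Section 2 fixes the model. Sections 3 and 4 give the on-line algorithm and its matching lower bound. Sections 5 and 6 give the two algorithms for a known gap, and Section 7 gives the corresponding lower bounds. Section 8 lists what remains open.

## 2 Preliminaries

Itemsets and transactions are subsets of $\{1,\dots,n\}$. We write $X+j$ and $X-j$ for $X\cup\{j\}$ and $X\setminus\{j\}$. As in [16], a *database* $\mathcal T$ is any probability distribution on transactions, and an algorithm receives independent draws from it. A sample $S$ is itself regarded as a database. The *mass* of a set $E$ of transactions is its probability, written $\mathcal T(E)$ or $S(E)$.

The frequency of $X$ is $\mathrm{fr}(X,\mathcal T)=\mathcal T\{T: X\subseteq T\}$, and $\mathcal F(\mathcal T)$ is the family of itemsets with frequency at least $\sigma$. We omit the database from the notation when it is clear. We say that $\mathcal T$ *has gap* $\gamma$ if $|\mathrm{fr}(X,\mathcal T)-\sigma|\ge\gamma$ for every itemset $X$. Throughout the paper,

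$$n\ge2,\qquad 0<\sigma\le1/4,\qquad 0<\gamma\le\sigma/2,\qquad 0<\delta\le1/4 .$$

The symbol $c_0$ denotes a sufficiently large absolute constant. We consider two properties of an algorithm.

**(P1)** *Efficiency.* On every database with gap $\gamma$, with probability at least $1-\delta$, it stops within $t$ transactions and outputs $\mathcal F(\mathcal T)$.

**(P2)** *Reliability.* On every database, the probability that it stops with a wrong output is at most $\delta$.

For $\delta=1/4$, let $N_{\rm known}$ be the least $t$ for which some algorithm satisfies (P1). Let $N_{\rm online}$ be the least $t$ for which some algorithm satisfies both properties.

We use the following standard form of the Chernoff and Bernstein bounds.

**Theorem 2.1.** Let $\hat p$ be the average of $t$ independent 0/1 variables of mean $p$, and let $v,x>0$. If $p\le v$, then $\Pr\{|\hat p-p|\ge x\}\le2\exp(-tx^2/(2v+x))$. If $p\ge v$, then $\Pr\{\hat p\le v-x\}\le\exp(-tx^2/(2v))$.

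A union bound gives the usual batch test.

**Corollary 2.2.** Let $\mathcal T$ have gap $\gamma$, and fix $N\ge1$ itemsets. With probability at least $1-\delta/2$, a sample of size $O(\sigma\ln(N/\delta)/\gamma^2)$ puts all of them on the correct side of $\sigma$.

Define $\mathrm{loss}(j\mid Y)=\mathrm{fr}(Y)-\mathrm{fr}(Y+j)=\Pr\{Y\subseteq T,\ j\notin T\}$. Three facts hold in every database.

**(F1)** $\mathrm{loss}(j\mid Y)$ does not increase when $Y$ grows.

**(F2)** $\sum_{j\in X}\mathrm{loss}(j\mid X-j)\le1$.

**(F3)** Let $V$ be a set of transactions, $X$ an itemset and $x>0$. There is $Y\subseteq X$ with $|Y|\le\Pr(V)/x$ such that $\Pr\{T\in V,\ Y\subseteq T,\ j\notin T\}\le x$ for all $j\in X$.

The first is immediate, and the second holds because the events involved are disjoint. For the third, start with $Y=\emptyset$ and add a violating item as long as there is one. Each addition lowers $\Pr\{T\in V,\ Y\subseteq T\}$ by more than $x$.

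## 3 A Self-Certifying Sampling Algorithm

Figure 1 shows algorithm CSAR (*Certified Sampling for Association Rules*). Its confidence radius $x_t$ is that of a single itemset, with no correction for the number of itemsets.

```
Algorithm CSAR(σ, δ)
1  for t = 2, 4, 8, ... do
2     draw two fresh samples S and S' of size t;
3     x_t ← the positive root of  t·x² = (2σ + x)·ln(4t/δ);
4     if F(S) = F(S') and S' has gap x_t then output F(S) and stop;
5  end
```

Figure 1: Algorithm CSAR.

We first count the maximal frequent itemsets. Call $M$ *$\gamma$-sharp* if $\mathrm{fr}(M)\ge\sigma+\gamma$ and $\mathrm{fr}(M+j)\le\sigma-\gamma$ for all $j\notin M$. In a database with gap $\gamma$, every maximal frequent itemset is $\gamma$-sharp. Put $H=(\sigma/\gamma)\ln(1/\sigma)\ln n$.

**Lemma 3.1.** Every database has at most $e^{O(H)}$ $\gamma$-sharp itemsets.

**Proof.** Draw $r=\lceil(\sigma/\gamma)\ln(2n)\rceil$ transactions, and let $M$ be $\gamma$-sharp. They all contain $M$ with probability at least $\sigma^r$. A transaction containing $M$ misses a given $j\notin M$ with probability at least $2\gamma/(\sigma+\gamma)\ge\gamma/\sigma$. Hence the intersection of the $r$ transactions equals $M$ with probability at least

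$$\sigma^r\bigl(1-n(1-\gamma/\sigma)^r\bigr)\ge\sigma^r/2.$$

These events are disjoint for different $M$, so there are at most $2\sigma^{-r}$ such itemsets. □

The minimal non-frequent itemsets can be far more numerous. We control each of them through a nearby itemset $M+j$.

**Lemma 3.2.** Let $\mathcal T$ have gap $\gamma$ and let $S$ be a sample of size $t$.

(a) If $t\ge c_0\sigma(H+\ln(1/\delta))/\gamma^2$, then with probability at least $1-\delta/2$, every maximal frequent itemset $M$ of $\mathcal T$ and every $j\notin M$ satisfy

$$\mathrm{fr}(M,S)\ge\sigma+\gamma/2,\qquad \mathrm{fr}(M+j,S)\le\mathrm{fr}(M+j,\mathcal T)+\gamma/4 .$$

(b) If $t\ge c_0(W\ln n+\sigma\ln(1/\delta)/\gamma^2)$, then with probability at least $1-\delta$, $S$ has gap $\gamma/2$ and $\mathcal F(S)=\mathcal F(\mathcal T)$.

**Proof.** By Lemma 3.1, part (a) involves $e^{O(H)}$ inequalities. By Theorem 2.1, each fails with probability at most $2\exp(-\Omega(t\gamma^2/\sigma))$. This proves (a).

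The sample size in (b) is at least that in (a), so (a) takes care of all frequent itemsets. By monotonicity, it remains to show that $\mathrm{fr}(X,S)\le\sigma-\gamma/2$ for every minimal non-frequent $X$.

Let $|X|=k\ge1$. In $\mathcal T$, every $j\in X$ has $\mathrm{loss}(j\mid X-j)\ge2\gamma$. By (F2), $k\le1/(2\gamma)$, and some $j\in X$ has $\mathrm{loss}(j\mid X-j)\le1/k$. Fix such a $j$ and a maximal frequent $M\supseteq X-j$. Then $j\notin M$. Let $E_X=\{T: X\subseteq T,\ M+j\not\subseteq T\}$. Since $\mathrm{fr}(X)<\mathrm{fr}(M)$, (F1) gives

$$\mathcal T(E_X)=\mathrm{fr}(X)-\mathrm{fr}(M+j)\le\mathrm{loss}(j\mid M)\le1/k .$$

Thus $\mathcal T(E_X)\le v=\min\{1/k,\sigma\}$, and $v\ge\gamma$. By Theorem 2.1,

$$\Pr\{|S(E_X)-\mathcal T(E_X)|\ge\gamma/4\}\le2e^{-t\gamma^2/(48v)}\le2e^{-t\gamma^2(k+1/\sigma)/96}\le\frac\delta2(2n)^{-k}.$$

The last step uses $t\ge96(\ln(2n)+\sigma\ln(4/\delta))/\gamma^2$. There are at most $n^k$ itemsets of size $k$, so these probabilities sum to at most $\delta/2$. When none of these deviations occurs and (a) holds,

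$$\mathrm{fr}(X,S)=\mathrm{fr}(M+j,S)+S(E_X)\le\mathrm{fr}(X,\mathcal T)+\gamma/2\le\sigma-\gamma/2. \qquad\square$$

**Theorem 3.3.** Algorithm CSAR satisfies (P2). For every $\gamma\le\sigma/2$, it satisfies (P1) with $O(W\ln n+\sigma\ln(1/\delta)/\gamma^2)$ transactions.

**Proof.** We begin with reliability. Condition on the sample $S$ of round $t$, and suppose that $\mathcal F(S)\ne\mathcal F(\mathcal T)$. Fix one itemset on which the two families disagree. The algorithm stops only if the frequency of this itemset in $S'$ is on the wrong side of $\sigma$ by at least $x_t$. By Theorem 2.1 with $v=\sigma$, this has probability at most $\delta/(2t)$. The sum over all rounds is $\delta/2$.

For efficiency, put $\tau=\sigma/\gamma^2$. We have $x_t\le\gamma/2$ whenever $t\ge9\tau\ln(4t/\delta)$, and this holds for $t\ge c_0\tau\ln(\tau/\delta)$. Also,

$$\tau\ln\tau=\tau\bigl(\ln(1/\sigma)+2\ln(\sigma/\gamma)\bigr)\le2W.$$

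So there is a round with $t=O(W\ln n+\tau\ln(1/\delta))$ in which $x_t\le\gamma/2$ and Lemma 3.2(b) applies to both samples with $\delta/4$ in place of $\delta$. With probability at least $1-\delta/2$, the algorithm stops by this round, having used at most $4t$ transactions. It errs with probability at most $\delta/2$. □

## 4 A Matching Lower Bound

All our lower bounds use the following operation. If $X$ has frequency $\pi>0$ in $\mathcal T$, we *plant* it with weight $\eta\in[0,1]$ by forming

$$\mathcal T[X,\eta]=(1-\eta)\,\mathcal T+\eta\,\mathcal T(\,\cdot\mid X\subseteq T).$$

The density of this database with respect to $\mathcal T$ is $L_X(T)=1+\eta(\mathbf 1[X\subseteq T]/\pi-1)$. If $X$ and $X'$ both have frequency $\pi$, then

$$\mathbb E_{\mathcal T}[L_XL_{X'}]=1+\eta^2\left(\frac{\mathrm{fr}(X\cup X',\mathcal T)}{\pi^2}-1\right).\tag{1}$$

The next theorem assumes less than (P2). In particular, it covers algorithms that, like those of [6], may report false positives above a lowered threshold $\sigma'\in(\sigma-\gamma,\sigma)$.

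**Theorem 4.1.** Let $n\ge\gamma^{-3}$. There is a database $\mathcal T$ with gap $\gamma$ for which the following holds. Suppose that on every database, an algorithm stops with an output that omits a frequent itemset with probability at most $1/4$. Then it needs $\Omega(W\ln n)$ transactions to output $\mathcal F(\mathcal T)$ on $\mathcal T$ with probability $3/4$. Consequently, $N_{\rm online}=\Theta(W\ln n)$.

**Proof.** Put

$$k_1=\left\lfloor\frac1{4\sigma}\right\rfloor,\qquad k_2=\left\lfloor\frac{\sigma\ln(1/\sigma)}{4\gamma}\right\rfloor,\qquad k=\max\{k_1,k_2\}.$$

Then $1\le k\le1/(8\gamma)$ and $k\sigma/\gamma^2\ge W/16$. Form $k$ disjoint blocks of $q=\lfloor n/k\rfloor$ items. Leftover items occur in no transaction and can be ignored. Since $q\ge7\gamma n$, we have $q\ge n^{2/3}$ and $k/\sqrt q<0.05$.

Let $w=2\sigma k\le1/2$ if $k=k_1$, and let $w=0$ otherwise. Put $\pi=(\sigma-\gamma)/(1-w)$, so that $\sigma/2\le\pi\le1/2$. Let $\Pi$ be the database in which each item of the blocks is present independently with probability $\pi^{1/k}$. Let $\mathcal B$ be uniform on the $k$ transactions consisting of all blocks but one. Define

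$$\mathcal T=w\mathcal B+(1-w)\Pi .$$

We check the gap. If $k=k_1$, an itemset that avoids some block has frequency at least $w/k=2\sigma$. An itemset that meets every block has frequency at most $(1-w)\pi=\sigma-\gamma$. If $k\neq k_1$, then $\mathrm{fr}(X)=(\sigma-\gamma)^{|X|/k}$. This is at most $\sigma-\gamma$ for $|X|\ge k$. For $|X|<k$ it is at least

$$(\sigma-\gamma)\sigma^{-1/k}\ge(\sigma-\gamma)(1+4\gamma/\sigma)\ge\sigma+\gamma.$$

Now let $X$ be a transversal, that is, an itemset with one item from each block. It is not frequent in $\mathcal T$. Put $\eta=8\gamma$ and $\mathcal T_X=w\mathcal B+(1-w)\Pi[X,\eta]$. Then

$$\mathrm{fr}(X,\mathcal T_X)=\sigma-\gamma+(1-w)\eta(1-\pi)\ge\sigma+\gamma .$$

Let $t\le k\pi\ln q/(2\eta^2)$. We compare $t$ transactions from $\Pi$ with $t$ transactions from $\Pi[X,\eta]$ for one uniformly random transversal $X$. Two independent transversals share $J$ items, where $J$ is binomial with parameters $k$ and $1/q$. By convexity, $\pi^{-J/k}-1\le J/(k\pi)$. Hence, by (1), the $\chi^2$-divergence satisfies

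$$1+\chi^2=\mathbb E\bigl(1+\eta^2(\pi^{-J/k}-1)\bigr)^t\le\mathbb E\,e^{t\eta^2J/(k\pi)}\le\mathbb E\,q^{J/2}\le(1+q^{-1/2})^k\le e^{0.05}.$$

The total variation distance is at most $\frac12\sqrt{\chi^2}<0.12$. It does not increase if each transaction is independently replaced, with probability $w$, by one from $\mathcal B$. So the same bound holds between $\mathcal T$ and a random $\mathcal T_X$.

Consider the event that the algorithm outputs $\mathcal F(\mathcal T)$ within $t$ transactions. On each $\mathcal T_X$ it has probability at most $1/4$, because this output omits $X$. On $\mathcal T$ it therefore has probability at most $0.37$. Finally, $k\pi\ln q/(2\eta^2)=\Omega(W\ln n)$. □

## 5 First Refinement for a Known Gap: Algorithm MSAR

The term $1/\gamma^2$ in $W$ pays for checking the minimal non-frequent itemsets. If the gap is known, this check can be skipped. Algorithm MSAR (*Maximal-set Sampling for Association Rules*), shown in Figure 2, searches only for the maximal frequent itemsets.

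```
Algorithm MSAR(σ, γ, δ)
1  draw a sample S of the size given in Lemma 3.2(a);
2  C ← the (γ/2)-sharp itemsets of S;
3  classify the members of C on a fresh sample (Corollary 2.2);
4  output all subsets of the members declared frequent;
```

Figure 2: Algorithm MSAR.

**Theorem 5.1.** Algorithm MSAR satisfies (P1) with

$$t=O\left(\frac{\sigma^2\ln(1/\sigma)}{\gamma^3}\ln n+\frac{\sigma}{\gamma^2}\ln\frac1\delta\right).$$

**Proof.** By Lemma 3.2(a), with probability at least $1-\delta/2$ the collection $C$ contains every maximal frequent itemset of $\mathcal T$. Line 3 is correct with probability at least $1-\delta/2$. When both events occur, the output is $\mathcal F(\mathcal T)$. Lemma 3.1, applied to the database $S$ with $\gamma/2$, gives $|C|\le e^{O(H)}$. So both samples have size $O(\sigma(H+\ln(1/\delta))/\gamma^2)$. □

## 6 Further Improvement for a Small Gap: Algorithm ESAR

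For fixed $\sigma$, MSAR still uses order $\gamma^{-3}\ln n$ transactions. We improve on this by comparing itemsets with each other. If two itemsets occur in nearly the same transactions, the difference of their frequencies is cheap to estimate. If that difference is below $2\gamma$, they lie on the same side of the gap.

Call an itemset *short* if it has at most $6/\gamma$ items. Put $E(G,G')=\{T: G\subseteq T,\ G'\not\subseteq T\}$. In any database,

$$\mathrm{fr}(G)-\mathrm{fr}(G')=\Pr E(G,G')-\Pr E(G',G).\tag{2}$$

Given a sample $S$, let $\sim$ be the smallest equivalence relation on itemsets that obeys the following two rules. All quantities in the rules are computed in $S$.

- *Closure.* $G\sim X$ if $G$ is short, $G\subseteq X$, and $\mathrm{loss}(j\mid G)\le\gamma$ for all $j\in X$.
- *Exchange.* $G\sim G'$ if both are short, $|\mathrm{fr}(G)-\mathrm{fr}(G')|\le\gamma$, and both $E(G,G')$ and $E(G',G)$ have mass at most $6\sqrt\gamma$.

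Figure 3 shows algorithm ESAR (*Exchange Sampling for Association Rules*).

```
Algorithm ESAR(σ, γ, δ)
1  draw a sample S of the size given in Lemma 6.1;
2  choose one representative in each class of the relation ~ of S;
3  classify the representatives on a fresh sample (Corollary 2.2);
4  output the union of the classes whose representative
   is declared frequent;
```

Figure 3: Algorithm ESAR.

We first show that a representative speaks for its whole class.

**Lemma 6.1.** Let $\mathcal T$ have gap $\gamma$, and let $S$ have size $t\ge c_0(\gamma^{-5/2}\ln n+\gamma^{-3/2}\ln(1/\delta))$. With probability at least $1-\delta/2$, any two equivalent itemsets are both frequent or both non-frequent in $\mathcal T$.

**Proof.** Let $E=E(G,G')$ with $G$ and $G'$ short. We apply Theorem 2.1 with $v=12\sqrt\gamma$. If $\mathcal T(E)\ge v$, then $\Pr\{S(E)\le6\sqrt\gamma\}\le e^{-t\sqrt\gamma}$. Otherwise $\Pr\{|S(E)-\mathcal T(E)|\ge\gamma/4\}\le2e^{-t\gamma^{3/2}/400}$. There are at most $(n+1)^{12/\gamma}$ pairs of short itemsets. So with probability at least $1-\delta/2$, all of them satisfy

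$$S(E)\le6\sqrt\gamma\ \Longrightarrow\ |S(E)-\mathcal T(E)|\le\gamma/4 .$$

Assume this. By (2), an exchange alters the frequency in $\mathcal T$ by at most $3\gamma/2$, so it cannot cross the gap. In a closure, every $j\in X$ has $\mathrm{loss}(j\mid G)=\mathcal T(E(G,\{j\}))\le5\gamma/4$ in $\mathcal T$. Add the items of $X$ to $G$ one at a time. By (F1), each addition alters the frequency by at most $5\gamma/4$, so none crosses the gap. □

To show that there are few classes, we need a supply of exchanges. They come from an approximate version of a folklore pigeonhole argument.

**Lemma 6.2.** Let $a_1,\dots,a_s,b_1,\dots,b_s\in(\gamma,m]$, where $s\ge4m/\gamma$. Then some nonempty subsum of the $a_i$ and some nonempty subsum of the $b_j$ differ by at most $\gamma/4$.

**Proof.** Let $A_u$ and $B_l$ be the prefix sums, and assume by symmetry that $A_s\ge B_s$. For $0\le l\le s$, let $u(l)$ be the least index with $A_{u(l)}\ge B_l$. The $s+1$ numbers $A_{u(l)}-B_l$ lie in $[0,m)$. Two of them, say for $l<l'$, differ by at most $m/s\le\gamma/4$. Thus $A_{u(l')}-A_{u(l)}$ is within $\gamma/4$ of $B_{l'}-B_l$. The latter exceeds $\gamma$, so both subsums are nonempty. □

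The next lemma is the core of the argument. It makes no assumption about a gap.

**Lemma 6.3.** For every database $S$, the relation $\sim$ has at most $n^{O(\gamma^{-3/4})}$ classes.

**Proof.** All frequencies, losses and masses refer to $S$. Put

$$m=\gamma^{3/4},\qquad s=\lceil4\gamma^{-1/4}\rceil\le5\gamma^{-1/4},\qquad\lambda=\gamma/(4s),$$

so that $sm\le5\sqrt\gamma$. Fix a class. By (F3) with $x=\gamma$ and the closure rule, it has a short member. Let $G$ be the short member that minimizes $\sum_{j\in G}2^j$. Every $i\in G$ satisfies

$$a_i:=\mathrm{loss}(i\mid G-i)>\gamma,$$

since otherwise $G-i\sim G$ by closure. By (F2), $|G|\le1/\gamma$. We will describe the class by four itemsets $Y,B,Z,R$, each of size $O(\gamma^{-3/4})$.

*The description.* By (F3), there is $Y\subseteq G$ with $|Y|\le1/m$ such that $G$ is contained in

$$K=\{j:\mathrm{loss}(j\mid Y)\le m\}.$$

Let $U_j=\{T:G\subseteq T,\ j\notin T\}$ and $b_j=S(U_j)=\mathrm{loss}(j\mid G)$. Starting from $B=\emptyset$, scan $K$ in increasing order, and add $j$ to $B$ if

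$$b_j>\gamma\quad\text{and}\quad S\Bigl(U_j\cap\bigcup_{l\in B}U_l\Bigr)\le\lambda.\tag{3}$$

Stop if $|B|$ reaches $s$. Let $j^*=\max B$ if $|B|=s$, and let $j^*=n$ otherwise. Note that $B\cap G=\emptyset$, because $b_j=0$ for $j\in G$.

The set $V=\{T:Y\subseteq T,\ B\not\subseteq T\}$ has mass at most $sm$, because $B\subseteq K$. By (F3), there is $Z\subseteq G$ with $|Z|\le sm/\lambda\le100\gamma^{-3/4}$ such that the numbers

$$d_j=S\{T\in V:\ Z\subseteq T,\ j\notin T\}$$

are at most $\lambda$ for all $j\in G$. Finally, let $R=\{i\in G:i>j^*\}$.

*The description determines the class.* From $S$ and $(Y,B,Z,R)$ we can compute

$$X=R\cup\{j\in K\setminus B:\ j\le j^*,\ d_j\le\lambda\}.$$

By construction $G\subseteq X$. Any $j\in X\setminus G$ was examined by the scan and rejected. Every transaction in $U_j\cap\bigcup_{l\in B}U_l$ lies in $V$, contains $Z$ and misses $j$. So this set has mass at most $d_j\le\lambda$, and $j$ satisfied the second condition in (3). It must have failed the first, which means that $b_j\le\gamma$. Hence $G\sim X$ by closure.

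*The description is small.* It remains to show that $|R\setminus Y|\le200\gamma^{-3/4}$. Suppose not. Then $j^*<n$, so $|B|=s$. Let $A$ be a uniformly random $s$-subset of $R\setminus Y$, and put $p=s/|R\setminus Y|\le\sqrt\gamma/40$. A fixed set of $\ell$ items is contained in $A$ with probability at most $p^\ell$.

Call a transaction $T$ *bad* if $\emptyset\ne G\setminus T\subseteq A$ and, in addition, $|G\setminus T|\ge2$ or $B\not\subseteq T$. A bad transaction with $|G\setminus T|=1$ contains $Y$ but not $B$, so it lies in $V$. The expected mass of the bad transactions is therefore at most

$$p^2+p\,S(V)\le\gamma/1600+\gamma/8<\gamma/4 .$$

Fix an $A$ for which this mass is at most $\gamma/4$.

By (F1), $a_i\le m$ for $i\in A$, because $Y\subseteq G-i$. Likewise $b_j\le m$ for $j\in B$. Lemma 6.2 gives nonempty sets $A'\subseteq A$ and $B'\subseteq B$ with

$$\Bigl|\sum_{i\in A'}a_i-\sum_{j\in B'}b_j\Bigr|\le\gamma/4 .$$

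Let $G'=(G\setminus A')\cup B'$. It is short, since $|G'|\le1/\gamma+s$. We estimate the two masses in (2).

First, $E(G,G')=\bigcup_{j\in B'}U_j$. By (3), its mass is within $s\lambda=\gamma/4$ of $\sum_{j\in B'}b_j$.

Second, $E(G',G)=\{T:\emptyset\ne G\setminus T\subseteq A',\ B'\subseteq T\}$. It differs only in bad transactions from $\{T: G\setminus T=\{i\}\text{ for some }i\in A'\}$. The latter set has mass $\sum_{i\in A'}a_i$, so the mass of $E(G',G)$ is within $\gamma/4$ of this sum.

Both masses are thus at most $sm+\gamma/4\le6\sqrt\gamma$, and they differ by at most $3\gamma/4$. So $G\sim G'$ by exchange. But $G'$ drops an item larger than $j^*$ and gains only items at most $j^*$. This lowers $\sum2^j$, contrary to the choice of $G$. □

**Theorem 6.4.** Algorithm ESAR satisfies (P1) with $t=O(\gamma^{-11/4}\ln n+\gamma^{-2}\ln(1/\delta))$.

**Proof.** The output is correct when the conclusions of Lemma 6.1 and Corollary 2.2 both hold, which has probability at least $1-\delta$. The first sample is within the stated bound. By Lemma 6.3, the second has size $O(\sigma\gamma^{-2}(\gamma^{-3/4}\ln n+\ln(1/\delta)))$. □

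## 7 The Tightness of the Bounds for a Known Gap

A lower bound on $N_{\rm known}$ requires planting an itemset without destroying the gap. Once that is achieved, the following lemma applies.

**Lemma 7.1.** Let $X_1,\dots,X_N$ have the same frequency $\pi>0$ in $\mathcal T$. Suppose that each $\mathcal T[X_i,\eta]$ has gap $\gamma$, and that $X_i$ is the only one of the $N$ itemsets frequent in it. Then

$$N_{\rm known}\ge\frac{\pi}{\eta^2}\left(\frac34\ln N-\ln2\right).$$

**Proof.** By Jensen's inequality and (1), the Kullback–Leibler divergence of $\mathcal T[X_i,\eta]$ from $\mathcal T$ is at most $\ln\mathbb E_{\mathcal T}L_{X_i}^2\le\eta^2/\pi$. So the mutual information between a uniform index $i$ and $t$ transactions from $\mathcal T[X_i,\eta]$ is at most $t\eta^2/\pi$. An algorithm satisfying (P1) recovers $i$ with probability at least $3/4$. By Fano's inequality, the mutual information is then at least $\frac34\ln N-\ln2$. □

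### 7.1 Small Support

**Theorem 7.2.** If $n\ge\gamma^{-3}$, then $N_{\rm known}=\Omega(\sigma^{-1}\ln(1/\sigma)\ln n)$.

**Proof.** Let $k=\lfloor\log_{16}(8/\sigma)\rfloor\ge1$ and $\pi=\sigma/8$. Let every item be present independently with probability $\pi^{1/k}\le1/16$. Plant a $k$-itemset $X$ with weight $\eta=2\sigma$.

Planting lowers no frequency here, so itemsets with fewer than $k$ items have frequency at least $16\pi=2\sigma$. The itemset $X$ has frequency at least $\eta=2\sigma$. Every other itemset has at least $k$ items, one of them outside $X$, so its frequency is at most $\pi+\eta/16=\sigma/4$. Thus Lemma 7.1 applies to all $\binom nk\ge n^{2k/3}$ choices of $X$, with $\pi/\eta^2=1/(32\sigma)$. □

### 7.2 Small Gap

When $\gamma$ is much smaller than $\sigma$, planting an itemset in a product database drags its neighbors into the gap. We avoid this by building a database in which the itemsets near the threshold are exactly the words of a code. We use Gallager's low-density parity-check codes [9, Chapter 2].

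**Theorem 7.3.** (Gallager) There are constants $\rho>0$ and $k_0$ with the following property. For every multiple $k\ge k_0$ of 6, there is a $(k/2)\times k$ matrix over $\mathbb F_2$ with six ones in each row and three in each column, such that every nonzero vector in its kernel has at least $\rho k$ ones.

**Theorem 7.4.** There is an absolute constant $c>0$ such that, if $\gamma\le c\sigma$ and $n\ge\gamma^{-3}$, then $N_{\rm known}=\Omega(\sigma^{3/2}\gamma^{-5/2}\ln n)$.

**Proof.** Put $\theta=2^{-\rho}$ and $\eta=2\gamma/(1-\theta)$. Define $\pi$ by

$$(1-\eta)\pi+\eta(1+\theta)/2=\sigma.\tag{4}$$

Let $k$ be the largest multiple of 6 with $k^2\le\sigma/(12\eta)$. For small enough $c$ we have $k\ge k_0$, $k=\Theta(\sqrt{\sigma/\gamma})$ and $\sigma/2\le\sigma-\eta\le\pi\le\sigma$. Let $q$ be the largest power of two with $q\le n^{1/6}$. Then $\ln q=\Omega(\ln n)$, and $k\le\gamma^{-1/2}\le n^{1/6}$.

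Take the matrix of Theorem 7.3, which has $h=k/2$ rows, and call the vectors of its kernel in $\mathbb F_q^k$ *codewords*. There are at least $q^{k/2}$ of them. Two distinct codewords differ in at least $\rho k$ positions, as one sees by expanding in a basis of $\mathbb F_q$ over $\mathbb F_2$.

*The database.* An item is a pair $(r,a)$, where $r$ is a row and $a$ assigns to the six positions of that row values in $\mathbb F_q$ with sum zero. There are $hq^5\le n$ such items, and the remaining items never occur. Put

$$w_0=(h+1)k+h\le k^2,\qquad\beta=\ln(1/\pi)/w_0,\qquad\alpha=(h+1)\beta.$$

Since $\pi\le1/4$, we have $\beta\ge1/k^2$ and $\alpha k\ge\beta w_0/2\ge\ln2$.

A transaction of $\mathcal T$ is generated as follows. Independently, switch on each row with probability $e^{-\beta}$, and each position–value pair with probability $e^{-\alpha}$. The transaction contains $(r,a)$ if row $r$ and the six pairs of $a$ are all on. If the items of $X$ mention $y$ distinct pairs and $z$ distinct rows, then

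$$\mathrm{fr}(X,\mathcal T)=\exp\bigl(-\beta((h+1)y+z)\bigr).$$

For a codeword $u$, let $X_u$ consist of the $h$ restrictions of $u$ to the rows. Since $0\le z\le h$, the integer $(h+1)y+z$ equals $w_0$ only when $y=k$ and $z=h$. In that case every row is mentioned, hence every position is mentioned, and each position has exactly one value. These values satisfy all the rows, so $X=X_u$ for some codeword $u$.

Thus the itemsets $X_u$ have frequency $\pi$, while every other itemset satisfies

$$|\mathrm{fr}(X,\mathcal T)-\pi|\ge\pi(1-e^{-\beta})\ge\frac{\sigma}{4k^2}\ge3\eta.\tag{5}$$

*Planting a codeword.* Consider $\mathcal T[X_u,\eta]$. There are three kinds of itemsets.

1. The itemset $X_u$ has frequency $(1-\eta)\pi+\eta=\sigma+\gamma$, by (4).
2. Let $u'\ne u$ be a codeword. Conditioning on $X_u\subseteq T$ switches on all rows and the pairs of $u$, and leaves the other pairs independent. So $X_{u'}$ has conditional frequency at most $e^{-\alpha\rho k}\le\theta$. Its frequency after planting is at most $(1-\eta)\pi+\eta\theta=\sigma-\gamma$.
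3. Planting moves any other frequency by at most $\eta$, and $|\pi-\sigma|\le\eta$. By (5), that frequency stays at distance at least $\eta\ge\gamma$ from $\sigma$.

So Lemma 7.1 applies with $N\ge q^{k/2}$. It gives $N_{\rm known}=\Omega(\sigma k\ln q/\gamma^2)$, which is the stated bound. □

### 7.3 Comparison of the Bounds

Table 1 collects Theorems 3.3, 4.1, 5.1, 6.4, 7.2 and 7.4.

| Regime | $N_{\rm online}/\ln n$ | $N_{\rm known}/\ln n$ | Price of not knowing $\gamma$ |
|---|---|---|---|
| $\gamma/\sigma$ fixed, $\sigma\to0$ | $\Theta(\sigma^{-2})$ | $\Theta(\sigma^{-1}\ln(1/\sigma))$ | $\Theta\bigl(1/(\sigma\ln(1/\sigma))\bigr)$ |
| $\sigma$ fixed, $\gamma\to0$ | $\Theta(\gamma^{-3})$ | $\Omega(\gamma^{-5/2})$ and $O(\gamma^{-11/4})$ | $\Omega(\gamma^{-1/4})$ and $O(\gamma^{-1/2})$ |

Table 1: Worst case number of transactions for $\sigma\le1/4$, $\gamma\le\sigma/2$ and $n\ge\gamma^{-3}$. The price is $N_{\rm online}/N_{\rm known}$. The constants may depend on the quantity held fixed.

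## 8 Conclusions

For $\sigma\le1/4$, $\gamma\le\sigma/2$ and $n\ge\gamma^{-3}$, we have determined up to a constant factor how many transactions on-line sampling needs to find all frequent itemsets of a database with gap $\gamma$. The answer can be polynomially larger than what an algorithm that knows the gap needs. The reason is that a reliable algorithm must rule out every hidden frequent itemset, whereas a known gap lets one tested itemset decide many others.

Three questions remain. The exponent of $1/\gamma$ for a known gap and fixed support lies between $5/2$ and $11/4$, and we do not know its value. Our algorithms may enumerate exponentially many itemsets, so their running time deserves separate study. Finally, our lower bounds place no limit on transaction length. For short transactions the bounds of [5, 14] can be smaller, and it would be useful to have a tight bound in terms of both the gap and the length.
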